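\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title{Characterizing the Convergence Speed of PDHG \\ as a Function of the Primal and Dual Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The speed of the primal-dual hybrid gradient method (PDHG) depends heavily on the ratio of its two step sizes, and a natural way to tune this ratio is to minimize the spectral radius of the iteration matrix. In this work, we characterize the function that is being minimized. On every convex-concave quadratic problem, minus the logarithm of the spectral radius is a positive mixture of the functions $\tau\mapsto\log|(\tau+w)/(\tau-w)|$ and of their two limiting cases. Conversely, every continuous mixture is a limit of rescaled speeds of PDHG. The proof lets the step sizes be complex numbers.
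The same idea shows that the speed, averaged over a small range of step sizes, controls the error bound constant of the problem. The constants do not depend on the dimension, although the iteration matrix is not normal, and the dependence on the width of the range is optimal. We deduce that local search on the spectral radius ends with a time constant that is at most quadratic in the best averaged one, and we show that this loss does occur.
In a second part, we turn spectral information on the local models of a general convex problem into a global non-asymptotic rate, and we extend the mixture formula to the almost sure speed of PURE-CD.
\end{abstract}

\section{Introduction}

The primal-dual hybrid gradient method~\cite{CP11} has a primal step size $\tau$ and a dual step size $\sigma$. Its convergence theory constrains the product $\tau\sigma$ and leaves the ratio free, although this ratio can change the number of iterations by orders of magnitude. Solvers choose it by balancing residuals~\cite{GLY15} or displacements~\cite{ADH21}. More recent proposals learn a preconditioner online~\cite{ZGU26} or run several variants at once~\cite{BPMS26}.

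Fercoq~\cite{Fer24} proposed to optimize the rate itself. His method estimates the spectral radius of the iteration matrix from the iterates, multiplies or divides $\tau$ by a fixed factor and follows the direction that improves the estimate. He proved that this does not prevent convergence and left open the quality of the step sizes that it finds. Three questions lie behind this approach. What can the spectral radius look like as a function of the step size? Does it tell anything about a finite run, given that the matrix is not normal? How good is a local minimum?

Earlier answers concern particular structures or worst cases. For the closely related ADMM, Ghadimi et al.~\cite{GTSJ15} computed optimal parameters for two classes of quadratic problems, Giselsson and Boyd~\cite{GB17} optimized a tight worst-case bound, and Song et al.~\cite{SLL24} ran a numerical gradient method on the spectral radius. Liang, Fadili and Peyr\'e~\cite{LFP18} showed that a spectral radius governs PDHG near a non-degenerate solution. Non-asymptotic linear rates are expressed instead with error bound constants~\cite{Fer22,AHLL23,DILY26}. An error bound yields a bound on the spectral radius, but for general matrices there is no dimension-free implication in the other direction~\cite{TE05}.

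We answer the three questions for all convex-concave quadratic problems. Fix the product $\tau\sigma$, let $\tau$ be proportional to $e^s$ and call \emph{speed} the quantity $\gamma(s)=-\log(\text{spectral radius})$. Theorem~\ref{thm:char} states that
\begin{equation}
\gamma(s)=\alpha e^{s}+\beta e^{-s}+\int_\R G(s-u)\,\mu(du),\qquad G(s)=\log\coth\frac{|s|}{2},
\label{eq:rep}
\end{equation}
for some $\alpha,\beta\ge0$ and some positive measure $\mu$. It also states that, up to scaling and limits, there is no other constraint. The kernel is a classical object: $G(s-u)=\log|(e^s+e^u)/(e^s-e^u)|$ is the speed of one scalar factor of the alternating direction method~\cite{PR55}.

Let $\gamma_h(s)$ be the mean of $\gamma$ on $[s-h,s+h]$, which is the speed to expect when the step size is set with relative precision $h\le1$. Theorem~\ref{thm:eb} states that the error bound constant $\kappa(s)$ satisfies
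\begin{equation}
\kappa(s)\le 2+\frac{8\,\ell_h}{\gamma_h(s)},\qquad \ell_h=5+2\log\frac1h .
\label{eq:main}
\end{equation}
The factor $\log(1/h)$ is necessary, so no such bound holds at a single step size. A consequence is that restarted PDHG achieves the averaged asymptotic speed of PDHG from its first epoch, up to a factor $O(\ell_h)$ and in any dimension. Theorem~\ref{thm:general} extends this to general convex problems whose local quadratic models are uniformly fast.

We then study local search. If the best averaged time constant $1/\gamma_1$ equals $N\ge1$, every local optimum has time constant $O(N^2)$ (Theorem~\ref{thm:local}). A regularized least squares problem with three variables attains this order. Finally, we prove that \eqref{eq:rep} holds for the almost sure speed of the randomized algorithm PURE-CD~\cite{AFC20} (Theorem~\ref{thm:purecd}).

Our proofs rest on two observations. PDHG remains stable for complex step sizes with positive real part, and its iteration matrix becomes normal for imaginary step sizes. Vesentini's theorem~\cite{Ves68}, which says that the logarithm of the spectral radius is subharmonic, then carries information back to real step sizes. This use of subharmonicity comes from other fields. Boyd and Desoer~\cite{BD85} applied it to feedback systems, and Herman~\cite{Her83} and Craig and Simon~\cite{CS83} applied it to Lyapunov exponents. It is also known that a random perturbation of all the entries of a matrix reduces its non-normality, with bounds that depend on the dimension~\cite{BKMS21}. Here only one scalar is perturbed.

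\section{Problem, notation and tools}

\subsection{The primal-dual algorithm}

Let $f$ and $g^*$ be proper, convex and lower semi-continuous. We assume that the problem
\begin{equation}
\min_{x\in\R^n}\max_{y\in\R^m}\ f(x)+\langle Ax,y\rangle-g^*(y)
\label{eq:pb}
\end{equation}
has a saddle point $z_*=(x_*,y_*)$. For $\tau\sigma\|A\|^2<1$, PDHG is the iteration $z_{k+1}=Tz_k$ given by
\[
y_{k+1}=\prox_{\sigma g^*}(y_k+\sigma Ax_k),\qquad
x_{k+1}=\prox_{\tau f}\big(x_k-\tau A^\top(2y_{k+1}-y_k)\big).
\]
We fix $\tau\sigma$ at any admissible value. The iterates do not change if we multiply the Lagrangian by $\sqrt{\tau\sigma}$ and divide both step sizes by this number. We can therefore assume that
\[
\|A\|<1,\qquad \tau=t,\qquad \sigma=1/t,\qquad t=e^s .
\]
Define $F(z)=(\partial f(x)+A^\top y)\times(\partial g^*(y)-Ax)$ and
\[
D=\begin{bmatrix}t^{1/2}I&0\\0&t^{-1/2}I\end{bmatrix},\qquad
M=\begin{bmatrix}I&A^\top\\A&I\end{bmatrix},\qquad V=D^{-1}MD^{-1}.
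\]
We have $0\prec M\preceq2I$ and $V(z-Tz)\in F(Tz)$. Since $F$ is maximal monotone, $T$ is firmly nonexpansive for the norm $\|z\|_V=\langle z,Vz\rangle^{1/2}$.

\subsection{Linear convergence speed}

Suppose that $f$ and $g^*$ are quadratic, with Hessians $Q\succeq0$ and $S\succeq0$. We call $(Q,A,S)$ the data of the problem. At each iteration, the scaled error $D^{-1}(z_k-z_*)$ is multiplied by
\[
R(t)=(M+K(t))^{-1}M,\qquad\text{where}\quad
K(t)=\begin{bmatrix}tQ&A^\top\\-A&S/t\end{bmatrix}=DK(1)D .
\]
The kernel of $K(t)$ is $(\ker Q\cap\ker A)\times(\ker S\cap\ker A^\top)$. It does not depend on $t$ and the iterates do not move along it. After restriction to its orthogonal complement, we can and do assume that $K(t)$ is invertible.

We call \emph{roots} the solutions $\nu$ of $\det(K(t)-\nu M)=0$. The eigenvalues of $R(t)$ are the numbers $1/(1+\nu)$. If $K(t)w=\nu Mw$ with $w\neq0$, then $\nu=w^*K(t)w/w^*Mw$, so the roots are nonzero and have nonnegative real part. Writing $\rho$ for the spectral radius, we define
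\[
\gamma(s)=-\log\rho(R(e^s))=\min_{\nu}\log|1+\nu|,\qquad \kappa(s)=\|K(e^s)^{-1}\| .
\]
The speed $\gamma$ is positive and continuous, and $\gamma\le|\nu|$ for every root. The number $\kappa$ is the best constant in the error bound $\|D^{-1}(z-z_*)\|\le\kappa\|DF(z)\|$. For any function $\phi$ and $0<h\le1$, we write $\phi_h(s)=\frac1{2h}\int_{s-h}^{s+h}\phi$.

\subsection{Subharmonic functions}

Let $\HH=\{t\in\mathbb C:\re t>0\}$. We use three classical results, which can be found in~\cite{Ran95,AG01}.

\begin{itemize}
\item[(P1)] If $Z(t)$ is a holomorphic matrix function on a domain, then $\log\|Z(t)\|$ and $\log\rho(Z(t))$ are subharmonic or identically $-\infty$. The same holds for a decreasing limit of subharmonic functions.
\item[(P2)] (Riesz and Herglotz.) If $v\ge0$ is superharmonic on $\HH$ and $v\not\equiv+\infty$, there exist $\alpha\ge0$ and positive measures $\lambda_1,\lambda_2$ such that for all $t\in\HH$,
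\[
v(t)=\alpha\re t+\int_\R\frac{\re t}{|t-i\theta|^2}\,\lambda_1(d\theta)+\int_\HH\log\Big|\frac{t+\bar\zeta}{t-\zeta}\Big|\,\lambda_2(d\zeta).
\]
Moreover, the set $\{v=+\infty\}$ contains no segment.
\item[(P3)] (Poisson inequality in the upper half-plane.) If $v$ is continuous and subharmonic on $\mathbb C\setminus\{0\}$ and $|v(t)|\le C+|\log|t||$, then
\[
v(ie^s)\le\int_\R\frac{v(e^{s+u})+v(-e^{s+u})}{2\pi\cosh u}\,du .
\]
\end{itemize}

We denote by $\PP$ the set of functions of the form \eqref{eq:rep} with $\alpha,\beta\ge0$, $\mu\ge0$ and $\int e^{-|u|}\mu(du)<\infty$. Note that
\begin{equation}
e^{|s|}G(s)=2\sum_{j\ge0}\frac{e^{-2j|s|}}{2j+1}\ \ge\ 2 .
\label{eq:series}
\end{equation}

\begin{lemma}\label{lem:trace}
If $v\ge0$ is superharmonic on $\HH$ and $v\not\equiv+\infty$, then $s\mapsto v(e^s)$ belongs to $\PP$.
\end{lemma}
\begin{proof}
Fix $t>0$. The function $\zeta\mapsto\log|(t+\bar\zeta)/(t-\zeta)|=\log|(t+\zeta)/(t-\zeta)|$ is harmonic in the open first quadrant. It vanishes on the imaginary axis and at infinity, and its only boundary singularity is logarithmic. Poisson's formula in the variable $\zeta^2$, together with conjugation symmetry, gives for every non-real $\zeta\in\HH$
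\[
\log\Big|\frac{t+\bar\zeta}{t-\zeta}\Big|=\int_0^\infty\log\Big|\frac{t+w}{t-w}\Big|\ \frac{2w\,|\im(\zeta^2)|}{\pi|w^2-\zeta^2|^2}\,dw .
\]
Dividing by $2\re\zeta$ and letting $\zeta\to i\theta\ne0$, we get
\[
\frac{t}{t^2+\theta^2}=\int_0^\infty\log\Big|\frac{t+w}{t-w}\Big|\ \frac{2w|\theta|}{\pi(w^2+\theta^2)^2}\,dw .
\]
Both densities are positive and independent of $t$. We insert these identities in (P2). The part of $\lambda_2$ carried by the real axis already has the required form, and the atom of $\lambda_1$ at $0$ gives the term $\beta/t$. Tonelli's theorem then yields \eqref{eq:rep}. Since $v$ is finite at some real point, \eqref{eq:series} shows that $\int e^{-|u|}\mu(du)<\infty$.
\end{proof}

\section{Quadratic case}

\subsection{Characterization of the speed}

\begin{theorem}\label{thm:char}
\begin{itemize}
\item[(i)] For every quadratic problem, the speed $\gamma$ belongs to $\PP$.
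\item[(ii)] A continuous function $\phi:\R\to\R$ belongs to $\PP$ if and only if there exist constants $c_j>0$ and quadratic problems with speeds $\gamma^j$ such that $c_j\gamma^j\to\phi$ uniformly on compact sets. These problems can be chosen strongly convex-concave.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
For $t\in\HH$, the Hermitian part of $K(t)$ is $\diag(\re(t)Q,\re(1/t)S)\succeq0$. Hence $M+K(t)$ is invertible, $R$ is holomorphic on $\HH$ and the roots still have nonnegative real part. This gives $0<\rho(R(t))\le1$. By (P1), Lemma~\ref{lem:trace} applies to $v=-\log\rho(R)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Suppose first that $c_j\gamma^j\to\phi$. Let $\Gamma(s,u)=G(s-u)\cosh u$, extended by its limits $\Gamma(s,\pm\infty)=e^{\pm s}$. The elements of $\PP$ are exactly the integrals of $\Gamma(s,\cdot)$ against finite positive measures on the compact set $[-\infty,+\infty]$. Since $\Gamma(0,u)\ge1$, the measures that represent $c_j\gamma^j$ have bounded mass. A subsequence converges weakly to a measure, which represents some $\psi\in\PP$. The mean of $\Gamma(\cdot,u)$ on an interval is continuous in $u\in[-\infty,+\infty]$, so $\psi_h=\phi_h$ for all $h$.

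We now let $h\to0$. Fatou's lemma gives $\psi(s)\le\phi(s)<\infty$. If $|u|\ge2h$, then $G_h(u)\le G(\max(|u|/2,|u|-1))$. If $|u|\le2h$, then $G_h(u)\le G_h(0)$ and $G(u)\ge G(2h)$. As $G(u)$ is equivalent to $\log(1/|u|)$ at $0$ and to $2e^{-|u|}$ at infinity, it follows that $G_h\le CG$ with $C$ independent of $h\le1$. By dominated convergence, $\phi=\psi\in\PP$.

For the other implication, let $\mathcal C$ be the set of locally uniform limits of positive multiples of speeds of strongly convex-concave quadratic problems. It is stable under such limits and under multiplication by positive constants. Denote by $\gap(Z)$ the smallest real part of an eigenvalue of $Z$. We find more and more functions in $\mathcal C$. The limits in Steps 1 to 3 remain valid when $t$ varies and tends to a positive number, so they are locally uniform.

\medskip\noindent\emph{Step 1: $\gap(K(t))\in\mathcal C$ for all $Q,S\succeq0$ and all $A$, of any norm.}
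For small $\delta>0$, the data $(\delta Q+\delta^2I,\ \delta A,\ \delta S+\delta^2I)$ are admissible and strongly convex-concave. Their roots, divided by $\delta$, are the eigenvalues of a matrix $K(t)+O(\delta)$. Since $\log|1+\nu|=\re\nu+O(\delta^2)$, their speed divided by $\delta$ tends to $\gap(K(t))$.

\medskip\noindent\emph{Step 2: $\gap(tQ+iH)\in\mathcal C$ for all real symmetric $n\times n$ matrices $Q\succeq0$ and $H$.}
For the data $(2Q,\ \omega I+H,\ 0)$, conjugation by the unitary matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\iI&-iI\end{smallmatrix}\right]$ turns $K(t)$ into
\[
\begin{bmatrix}tQ+iH+i\omega I&tQ\\tQ&tQ-iH-i\omega I\end{bmatrix}.
\]
As $\omega\to+\infty$, the polynomial $(-2i\omega)^{-n}\det(K(t)-(i\omega+\nu)I)$ thus tends to $\det(tQ+iH-\nu I)$, locally uniformly in $\nu$. By Hurwitz's theorem, $n$ eigenvalues of $K(t)$ are those of $tQ+iH$ shifted by $i\omega+o(1)$. The other $n$ are their conjugates. Hence $\gap(K(t))\to\gap(tQ+iH)$.

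\medskip\noindent\emph{Step 3: $\log|q(t)/q(-t)|\in\mathcal C$ for every nonconstant real polynomial $q$ whose zeros are non-real and have negative real part.}
Let $d$ be the degree of $q$, which is even, and set
\[
b(t)=\frac{q(-t)}{q(t)},\qquad \varphi=\frac{1-b}{1+b}.
\]
We have $|b|<1$ on $\HH$, $|b|>1$ on $-\HH$ and $b(\infty)=1$. So $\varphi$ is a rational function of degree $d$ that vanishes at infinity, has positive real part on $\HH$ and has only imaginary poles. Positivity forces each pole to be simple with a positive residue (this is Foster's theorem~\cite{Fos24}). Therefore
\[
\varphi(t)=v^\top(tI+i\Theta)^{-1}v
\]
for some $v\in\R^d$ and some real diagonal matrix $\Theta$. The same argument applies to the polynomial $(1+\nu)^N$ with $N$ even. It gives $v_0\in\R^N$ and $\Theta_0$ such that
\[
v_0^\top(\nu I+i\Theta_0)^{-1}v_0=\frac{(1+\nu)^N-(1-\nu)^N}{(1+\nu)^N+(1-\nu)^N},\qquad
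\det(\nu I+i\Theta_0)=\frac{(1+\nu)^N+(1-\nu)^N}{2}.
\]
Consider the matrices
\[
Z(t)=\varphi(t)v_0v_0^\top-i\Theta_0,\qquad
Z_\Lambda(t)=\begin{bmatrix}-i\Theta_0&i\Lambda v_0v^\top\\ i\Lambda vv_0^\top&\Lambda^2(tI+i\Theta)\end{bmatrix}.
\]
The matrix $Z_\Lambda$ has the form of Step 2. The Schur complement of the lower block of $Z_\Lambda(t)-\nu I$ is $Z(t-\nu/\Lambda^2)-\nu I$. By Hurwitz's theorem, $N$ eigenvalues of $Z_\Lambda(t)$ tend to those of $Z(t)$ as $\Lambda\to\infty$. Since $Z_\Lambda/\Lambda^2\to\diag(0,tI+i\Theta)$, the other $d$ have real parts tending to $+\infty$. Thus $\gap(Z(t))\in\mathcal C$.

The formula for the determinant of a rank one update gives
\[
\det(\nu I-Z(t))=\frac{1+\varphi(t)}{2}\Big((1-\nu)^N+b(t)(1+\nu)^N\Big).
\]
The eigenvalues of $Z(t)$ are therefore the numbers $\nu=(1-\xi)/(1+\xi)$ with $\xi^N=-b(t)$. With $\varrho=|b(t)|^{1/N}$, their real parts are $(1-\varrho^2)/|1+\xi|^2$. We always have $|1+\xi|\le1+\varrho$. One value of $\xi$ has its argument in $[-\pi/N,\pi/N]$ and so satisfies $|1+\xi|\ge(1+\varrho)\cos\frac{\pi}{2N}$. Hence
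\[
\gap(Z(t))=\big(1+O(N^{-2})\big)\frac{1-\varrho}{1+\varrho}=\big(1+O(N^{-2})\big)\tanh\Big(\frac{-\log|b(t)|}{2N}\Big).
\]
As $b$ has no real zero, $2N\gap(Z(t))\to-\log|b(t)|$ locally uniformly.

\medskip\noindent\emph{Step 4: conclusion.}
For $0<\epsilon<\pi/2$, the polynomial with zeros $-e^{u\pm i\epsilon}$ gives in Step 3 the function $2G^\epsilon(s-u)$, where
\[
G^\epsilon(s)=\frac12\log\frac{\cosh s+\cos\epsilon}{\cosh s-\cos\epsilon}.
\]
Products of such polynomials give all finite sums of translates of $G^\epsilon$. By scaling and passing to the limit, we get all positive combinations. Moreover $e^{|u|}G^\epsilon(s-u)\to2\cos(\epsilon)e^{\pm s}$ as $u\to\pm\infty$. If $\phi\in\PP$ is represented by $(\alpha,\beta,\mu)$, then $\mathcal C$ thus contains
\[
\alpha e^s+\beta e^{-s}+\int_{|u|\le1/\epsilon}G^\epsilon(s-u)\,\mu(du).
\]
These functions are continuous and increase to $\phi$ as $\epsilon$ decreases to $0$. If $\phi$ is continuous, the convergence is locally uniform by Dini's theorem.
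\end{proof}

\begin{remark}
Since the measure $\mu$ is arbitrary, the speed can have any number of local maxima, separated by arbitrarily deep valleys. The proof of (i) also applies to the Douglas--Rachford method on two convex quadratics. Its iteration matrix is $\frac12(I+C_1C_2)$ with $C_j=(I-tQ_j)(I+tQ_j)^{-1}$, which is a holomorphic contraction on $\HH$.
\end{remark}

\subsection{Comparison of two step sizes}

By Theorem~\ref{thm:char}, linear inequalities between speeds can be checked on the kernel alone. The next one bounds the averaged speed at every step size by the speed measured at any single one.

\begin{corollary}\label{cor:harnack}
Let $\gamma\in\PP$, $0<h\le1$ and $\ell_h=5+2\log(1/h)$. For all $s,s'\in\R$,
\[
\gamma_h(s)\le\ell_h\,e^{|s-s'|}\,\gamma(s').
\]
\end{corollary}
\begin{proof}
By \eqref{eq:series}, the function $E(u)=e^{|u|}G(u)$ is even, decreases with $|u|$ and satisfies
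\[
E(u)\le2-\log(1-e^{-2|u|})\le2+\log\Big(1+\frac1{2|u|}\Big).
\]
Hence $e^{|u|}G_h(u)\le e^hE_h(u)\le e\,E_h(0)\le e\big(3+\log\frac{3}{2h}\big)\le2\ell_h$. Using \eqref{eq:series} again,
\[
G_h(s-u)\le2\ell_he^{-|s-u|}\le\ell_he^{|s-s'|}G(s'-u).
\]
The functions $e^{\pm s}$ satisfy the same inequality because $\sinh(h)/h\le\ell_h$. We integrate with respect to $\mu$.
\end{proof}

In particular, a geometric grid of step sizes with ratio $r$ contains a point whose speed is at least $\max\gamma_h/(\ell_h\sqrt r)$, where the maximum is over the range covered by the grid.

\subsection{From the spectral radius to the error bound}

\begin{theorem}\label{thm:eb}
For a quadratic problem, define the geometric mean
\[
\hat\gamma(s)=\exp\int_\R\frac{\log\gamma(s+u)}{\pi\cosh u}\,du .
\]
Then for all $s\in\R$ and $0<h\le1$,
\[
\kappa(s)\ \le\ 2+\frac{2}{\hat\gamma(s)}\ \le\ 2+\frac{8\,\ell_h}{\gamma_h(s)} .
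\]
\end{theorem}
\begin{proof}
The identity $K(t)=DK(1)D$ holds for all complex $t\ne0$. It shows that $W(t)=K(t)^{-1}M$, like its inverse, has entries that are linear combinations of $1/t$, $1$ and $t$. The function
\[
v(t)=\log\rho(W(t))=-\log\min_\nu|\nu|
\]
therefore satisfies the assumptions of (P3). Since $K(-t)=-K(t)^\top$ and $M$ is symmetric, the roots at $-t$ are the opposites of the roots at $t$. Thus $v(-e^u)=v(e^u)\le-\log\gamma(u)$, and (P3) gives
\begin{equation}
\rho(W(ie^s))\le1/\hat\gamma(s).
\label{eq:poisson}
\end{equation}

We now work at the imaginary step size and write $K=K(ie^s)$. This matrix is skew-Hermitian. It equals $\Omega K(e^s)\Omega$ with the unitary matrix $\Omega=\diag(e^{i\pi/4}I,e^{-i\pi/4}I)$, so $\|K^{-1}\|=\kappa(s)$. Hence there is a unit vector $w=(x,y)$ with $Kw=\pm iw/\kappa(s)$. The second block of this equation reads
\[
-Ax-ie^{-s}Sy=\pm iy/\kappa(s).
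\]
So $y^*Ax$ is imaginary and $\|w\|_M^2=1+2\re(y^*Ax)=1$. Next, the matrix
\[
M+K=\begin{bmatrix}I+ie^sQ&2A^\top\\0&I-ie^{-s}S\end{bmatrix}
\]
is block triangular, and the inverses of its diagonal blocks have norm at most $1$. Thus $\|(M+K)^{-1}\|\le3$, and the vector $w'=(M+K)^{-1}w$ satisfies $\|w'\|_M^2=\re(w'^*w)\le3$.

The matrix $M^{-1}K$ is skew-adjoint for the inner product defined by $M$. Hence $(M+K)^{-1}K$ is normal for this inner product. Its eigenvalues are $\nu/(1+\nu)$, where $\nu$ runs over the roots at $ie^s$. We obtain
\[
\min_\nu\Big|\frac{\nu}{1+\nu}\Big|\le\|(M+K)^{-1}Kw\|_M=\frac{\|w'\|_M}{\kappa(s)}\le\frac{2}{\kappa(s)} .
\]
So $\kappa(s)\le2\max_\nu|1+1/\nu|\le2+2\rho(W(ie^s))$. With \eqref{eq:poisson}, this proves the first inequality.

Finally, Corollary~\ref{cor:harnack} gives $\log\gamma(s+u)\ge\log(\gamma_h(s)/\ell_h)-|u|$. The probability density $1/(\pi\cosh u)$ is at most $\frac2\pi e^{-|u|}$, so its first absolute moment is at most $4/\pi<\log4$. Hence $\hat\gamma(s)\ge\gamma_h(s)/(4\ell_h)$.
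\end{proof}

The following example shows that the averaging cannot be removed. It is a discrete version of a string with an absorbing end, for which the kernel $G$ is known to give the decay rate~\cite{CZ95}.

\begin{proposition}\label{prop:chain}
Let $m=n$, $S=0$, $Q=\diag(0,\dots,0,1)$ and, with the convention $x_0=0$,
\[
(Ax)_j=\tfrac12(x_j-x_{j-1})\quad(j<n),\qquad (Ax)_n=\tfrac12(\sqrt2\,x_n-x_{n-1}).
\]
Then $\|A\|<1$, $\kappa(s)\ge4n/\pi$ for all $s$, and the eigenvalues of $R(t)$ are the numbers
\[
\frac{1+\xi}{2}\qquad\text{with}\qquad \xi^{2n}=\frac{t-1}{t+1}.
\]
\end{proposition}
\begin{proof}
For $\xi\notin\{0,1,-1\}$, let $\nu=(1-\xi)/(1+\xi)$, so that $1/(1+\nu)=(1+\xi)/2$. Set $\chi_j=\xi^j-\xi^{-j}$, $x=(\chi_1,\dots,\chi_{n-1},\chi_n/\sqrt2)\neq0$ and $y=-2Ax/(1-\xi)$. The second block of $(K(t)-\nu M)(x,y)$ vanishes, and the first one vanishes if
\begin{equation}
(1-\xi)^2x+4\xi A^\top Ax=t(1-\xi^2)Qx .
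\label{eq:chain}
\end{equation}
For $j<n$, row $j$ is the identity $(1+\xi^2)\chi_j=\xi(\chi_{j-1}+\chi_{j+1})$. Row $n$ reads $(1+\xi^2)\chi_n-2\xi\chi_{n-1}=t(1-\xi^2)\chi_n$. Its left-hand side equals $(\xi^2-1)(\xi^n+\xi^{-n})$, so it holds exactly when $\xi^{2n}=(t-1)/(t+1)$. This gives $2n$ distinct eigenvalues for $t\ne1$, and the case $t=1$ follows by continuity.

Taking $t=0$ in \eqref{eq:chain} shows that the singular values of $A$ are $\sin\frac{(2l-1)\pi}{4n}$ for $l=1,\dots,n$. Since $K(t)(0,y)=(A^\top y,0)$, we get $\kappa\ge1/\sin\frac{\pi}{4n}\ge4n/\pi$.
\end{proof}

At $t=1$, the spectral radius is $1/2$ in every dimension, while $\kappa$ is unbounded. This optimum is very narrow. For $n=1000$, the formula gives $1/\gamma\approx1.44$ at $t=1$, $107$ at $t=1+10^{-16}$ and $755$ at $t=1.01$.

More generally, $\gamma(s)\ge-\log\frac{1+e^{-G(s)/2n}}2$, with equality for $s\ge0$. Hence $4n\gamma(1)\to G(1)$, and Fatou's lemma gives $\liminf_n4n\gamma_h(0)\ge G_h(0)\ge1+\log(2/h)$. The order $\log(1/h)$ of $\ell_h$ is thus optimal in both Corollary~\ref{cor:harnack} and Theorem~\ref{thm:eb}.

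\subsection{Minimization of the spectral radius by local search}

Let $1<r\le2$. We say that $s$ is an \emph{$r$-local optimum} if $\gamma(s)\ge\max(\gamma(s-\log r),\gamma(s+\log r))$. These are the points where the rate comparisons of \cite{Fer24}, which uses $r=1.5$, find no improvement when the rates are measured exactly.

To analyze them, we look at the blocks of $K(t)^{-1}$. The matrix $\diag(I,-I)K(1)$ is symmetric and the symmetric part of $K(1)^{-1}$ is positive semidefinite. Hence
\[
K(t)^{-1}=\begin{bmatrix}P_x/t&-B\\B^\top&tP_y\end{bmatrix}
\]
with $P_x,P_y\succeq0$ and $B$ independent of $t$. Define
\[
U(s)=\max\big(e^{-s}\|P_x\|,\ e^s\|P_y\|\big),\qquad \kappa_*=\max\big(1,\ \inf_s\kappa(s)\big).
\]
We have $\|B\|\le\kappa_*$ and $\|P_x\|\|P_y\|\le\kappa_*^2$. In particular, the smaller of the two terms in $U(s)$ is at most $\kappa_*$.

\begin{lemma}\label{lem:envelope}
For all $s$, we have $U(s)-4\kappa_*\le1/\gamma(s)\le U(s)+10\kappa_*^2$.
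\end{lemma}
\begin{proof}
If $\nu$ is a root, then $\omega=1/\nu$ is an eigenvalue of $M^{1/2}K(t)^{-1}M^{1/2}$. The diagonal blocks of $M$ are identities, so $\|M^{1/2}\diag(P_x,0)M^{1/2}\|=\|P_x\|$, and similarly for $P_y$. Bounding the symmetric and skew-symmetric parts, we get $0\le\re\omega\le U+\kappa_*$ and $|\im\omega|\le2\kappa_*$. Now $|1+\nu|^2=1+u$ with $u=(1+2\re\omega)/|\omega|^2$, and $\log(1+u)\ge2u/(2+u)$. Thus
\[
\frac1{\log|1+\nu|}\le1+\frac{2|\omega|^2}{1+2\re\omega}\le1+\re\omega+2(\im\omega)^2\le U+10\kappa_*^2 .
\]

For the lower bound, we may suppose that $U\ge4\kappa_*$. Replacing $(Q,A,S,t)$ by $(S,A^\top,Q,1/t)$ transposes $K(t)-\nu M$ and exchanges its blocks, so we may also suppose that $U=\|P_x\|/t$. A number $\nu\in[0,1)$ is a root if and only if the symmetric matrix
\[
H(\nu)=\begin{bmatrix}tQ-\nu I&A^\top\\A&(\nu I-S/t)/(1-\nu^2)\end{bmatrix}
\]
is singular. Indeed, it is obtained from $K(t)-\nu M$ by dividing the second block row by $-(1+\nu)$ and the second block column by $1-\nu$. The matrix $H(0)$ is invertible, and the signs of its diagonal blocks show that it has exactly $m$ negative eigenvalues.

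Let $\nu_1=1/(U-\kappa_*)\le1/3$ and $\Delta=\diag\big(-\nu_1I,\frac{\nu_1}{1-\nu_1^2}I\big)$. Then $H(\nu_1)\preceq H(0)+\Delta$ and
\[
H(0)^{-1}+\Delta^{-1}=\begin{bmatrix}P_x/t-I/\nu_1&B\\B^\top&(1/\nu_1-\nu_1)I-tP_y\end{bmatrix}.
\]
Restrict this quadratic form to $\R x_1\times\R^m$, where $x_1$ is a leading unit eigenvector of $P_x$. The first block becomes $\kappa_*$, the second is at least $(2\kappa_*-1/3)I\succ\kappa_*I$, and the off-diagonal block has norm at most $\kappa_*$. The restriction is positive definite, so $H(0)^{-1}+\Delta^{-1}$ has at least $m+1$ positive eigenvalues.

The two Schur complements of $\left[\begin{smallmatrix}H(0)&I\\I&-\Delta^{-1}\end{smallmatrix}\right]$ are $H(0)+\Delta$ and $-(H(0)^{-1}+\Delta^{-1})$. Both diagonal blocks have $m$ negative eigenvalues, so by additivity of inertia the two complements have the same number of negative eigenvalues. Hence $H(\nu_1)$ has at least $m+1$ of them. By continuity there is a root in $(0,\nu_1)$, and $1/\gamma\ge U-\kappa_*$.
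\end{proof}

\begin{theorem}\label{thm:local}
For every quadratic problem, every $r$-local optimum $s$ and every $0<h\le1$,
\[
\frac1{\gamma(s)}\le\frac{38\,\kappa_*^2}{r-1}\le\frac{38}{r-1}\Big(2+\frac{8\,\ell_h}{\sup_{s'}\gamma_h(s')}\Big)^2 .
\]
\end{theorem}
\begin{proof}
Let $\tilde s\in\{s-\log r,s+\log r\}$ be the neighbor that decreases the larger term of $U(s)$. Then $U(\tilde s)\le\max(U(s)/r,2\kappa_*)$. By Lemma~\ref{lem:envelope} and local optimality,
\[
U(s)-4\kappa_*\le1/\gamma(s)\le1/\gamma(\tilde s)\le\max(U(s)/r,2\kappa_*)+10\kappa_*^2 .
\]
Whichever term attains the maximum, $U(s)\le28\kappa_*^2/(r-1)$. Lemma~\ref{lem:envelope} now gives the first inequality, and Theorem~\ref{thm:eb} gives the second.
\end{proof}

The exponent $2$ cannot be improved, even for regularized least squares.

\begin{proposition}\label{prop:trap}
Let $A=\diag(a,a,0.99)$, $Q=\diag(a^6,a^4,0)$ and $S=I$, and fix $r\in(1,2]$. For $a>0$ small enough, $t=a^{-4}$ is an $r$-local optimum. As $a\to0$, its speed is equivalent to $a^2$, while the speed at $t=c/a$ is equivalent to $a/(2c)$, uniformly for $c\in[1,e^2]$.
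\end{proposition}
\begin{proof}
The problem splits into three scalar problems, and $\gamma$ is the smallest of their speeds. For scalar data $(q,a,1)$, the roots solve
\[
(1-a^2)\nu^2-(tq+1/t)\nu+q+a^2=0 .
\]
When they are not real, $|1+\nu|^2=(1+tq)(1+1/t)/(1-a^2)$. The third problem thus has a speed bounded away from $0$ for large $t$.

At $t=c/a$, the first two problems have non-real roots and speed $a/(2c)+O(a^2)$. At $t=c/a^4$ with $c>0$ fixed, the first one has non-real roots and a speed equivalent to $a^2(1+c)/2$, and the second one has real roots equivalent to $c$ and $a^2/c$. So $\gamma/a^2\to\min((1+c)/2,1/c)$, which has a strict maximum equal to $1$ at $c=1$.
\end{proof}

\begin{remark}
The primal problem in Proposition~\ref{prop:trap} is strongly convex with a condition number of order $a^{-2}$. A good step size gives PDHG the speed of inertial gradient descent, as observed in \cite{Fer24}. The local optimum only gives the speed of plain gradient descent. Local comparisons of rates therefore need a good initialization, or a geometric grid as in Corollary~\ref{cor:harnack}.
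\end{remark}

\section{General convex-concave saddle point problems}

We return to problem \eqref{eq:pb} with arbitrary $f$ and $g^*$. The map $\prox_f$ is 1-Lipschitz and is the gradient of a convex function. At almost every $u\in\R^n$, it thus has a symmetric Jacobian $0\preceq J\preceq I$. Let $X$ be the range of $J$ and let $Q=(J|_X)^{-1}-I\succeq0$, acting on $X$. Define $Y$ and $S$ in the same way from the Jacobian of $\prox_{g^*}$ at $v\in\R^m$.

We call \emph{local model} at $(u,v)$ the quadratic problem on $X\times Y$ with data $(Q,\ \proj_YA|_X,\ S)$. If $f$ is of class $C^2$, then $Q$ is its Hessian at $\prox_f(u)$. If $f$ is the $\ell_1$ norm, then $X$ is spanned by the active coordinates and $Q=0$. We denote by $\gamma^{u,v}$ the speed of the model. We set $\gamma^{u,v}=0$ if its matrix $K(t)$ is singular, and $\gamma^{u,v}=+\infty$ if $X\times Y=\{0\}$.

The next theorem assumes only bounds on spectral radii and gives rates that hold from any starting point. The passage from the models to the problem follows the idea of Hadamard's global inverse theorem, and the restart scheme is that of~\cite{LY24}.

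\begin{theorem}\label{thm:general}
Let $s\in\R$ and $0<h\le1$. Suppose that $\gamma_h^{u,v}(s)\ge\underline\gamma>0$ for almost every $(u,v)$, and set $\kappa=2+8\ell_h/\underline\gamma$. Then PDHG with $t=e^s$ satisfies
\begin{equation}
\|Tz-z_*\|_V\le2\kappa\|z-Tz\|_V\qquad\text{for all }z .
\label{eq:eb}
\end{equation}
Consequently, for every $z_0$:
\begin{itemize}
\item[(i)] The iterates of PDHG satisfy $\|z_k-z_*\|_V^2\le(1+\frac1{4\kappa^2})^{-k}\|z_0-z_*\|_V^2$.
\item[(ii)] The Halpern iterates $z_{k+1}=\frac{k+1}{k+2}Tz_k+\frac1{k+2}z_0$ satisfy $\|z_k-z_*\|_V\le\frac12\|z_0-z_*\|_V$ for $k\ge8\kappa+3$. With restarts, $O\big((1+\ell_h/\underline\gamma)\log(2/\epsilon)\big)$ iterations reduce the distance to $z_*$ by a factor $\epsilon\in(0,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\delta>0$. As $DFD$ is maximal monotone, $\Psi=(DFD+\delta I)^{-1}$ is a Lipschitz map on $\R^{n+m}$. To each $q\in\R^{n+m}$ we associate
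\[
z=(x,y)=D\Psi(q),\qquad (p,d)=D^{-1}(q-\delta\Psi(q))\in F(z),\qquad (u,v)=(x+p-A^\top y,\ y+d+Ax).
\]
Then $x=\prox_f(u)$ and $y=\prox_{g^*}(v)$. Conversely, these formulas express $z$, $(p,d)$ and $q$ as Lipschitz functions of $(u,v)$. Lipschitz maps of $\R^{n+m}$ preserve null sets. So for almost every $q$, the map $\Psi$ is differentiable at $q$ and the model at $(u,v)$ exists and satisfies the assumption.

At such a point, denote by a dot the derivative in a direction $\dot q$. From $\dot x=J\dot u$, we get $\dot x\in X$ and $\proj_X(\dot u-\dot x)=Q\dot x$. With the same computation for $y$, this gives
\[
\proj_X\dot p=Q\dot x+\proj_XA^\top\dot y,\qquad \proj_Y\dot d=S\dot y-\proj_YA\dot x .
\]
In other words, $w=\Psi'(q)\dot q$ belongs to $X\times Y$ and $\proj_{X\times Y}\dot q=(K(t)+\delta I)w$, where $K(t)$ is the matrix of the model. Since $\langle K(t)w,w\rangle\ge0$, Theorem~\ref{thm:eb} yields
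\[
\|w\|\le\kappa\|K(t)w\|\le\kappa\|(K(t)+\delta I)w\|\le\kappa\|\dot q\| .
\]
Thus $\|\Psi'\|\le\kappa$ almost everywhere and $\Psi$ is $\kappa$-Lipschitz. For any $z'$ and $e\in F(z')$, it follows that $\|D^{-1}(z'-z_*)\|\le\kappa\|De+\delta D^{-1}(z'-z_*)\|$. We let $\delta\to0$ and take $z'=Tz$ and $e=V(z-Tz)$. Using $M\preceq2I$ twice,
\[
\|Tz-z_*\|_V\le\sqrt2\,\kappa\,\|MD^{-1}(z-Tz)\|\le2\kappa\|z-Tz\|_V .
\]

Claim (i) follows from \eqref{eq:eb} and $\|Tz-z_*\|_V^2+\|z-Tz\|_V^2\le\|z-z_*\|_V^2$. For (ii), Lieder~\cite{Lie21} proved that the Halpern iterates of a nonexpansive map satisfy $\|z_k-Tz_k\|_V\le\frac2{k+1}\|z_0-z_*\|_V$. We combine this with $\|z_k-z_*\|_V\le(2\kappa+1)\|z_k-Tz_k\|_V$.
\end{proof}

\begin{remark}
A quadratic problem is its own only local model, so the theorem applies to it with $\underline\gamma=\gamma_h(s)$. For other problems, the assumption may hold only near $(x_*-A^\top y_*,\ y_*+Ax_*)$. The same proof, with $\delta=1/(2\kappa)$ and $q$ in a small ball, then gives \eqref{eq:eb} near $z_*$ with $\kappa$ doubled. This does not require the non-degeneracy condition of~\cite{LFP18}.
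\end{remark}

\section{PURE-CD}

We now consider PURE-CD~\cite{AFC20} with uniform sampling, on a quadratic problem with diagonal $Q$ and $S$. We no longer assume that $\|A\|<1$. Let $\theta_j\ge1$ be the number of nonzero entries in row $j$ of $A$. The step sizes are $\tau_i=t\bar\tau_i$ and $\sigma_j=\bar\sigma_j/t$, where $\bar\tau_i\sum_j\theta_j\bar\sigma_jA_{ji}^2<1$ for all $i$. Up to inversion, $t$ is the parameter tuned in \cite{Fer24}.

We translate the saddle point to the origin and divide each coordinate by the square root of its step size. We also replace $Q_{ii}$, $A_{ji}$ and $S_{jj}$ by $\bar\tau_iQ_{ii}$, $\sqrt{\bar\tau_i\bar\sigma_j}A_{ji}$ and $\bar\sigma_jS_{jj}$. The step size condition becomes $\sum_j\theta_jA_{ji}^2<1$. With
\[
\bar y=(I+S/t)^{-1}(y+Ax),\qquad \bar x=(I+tQ)^{-1}(x-A^\top\bar y),\qquad \delta=\bar x-x,
\]
an iteration draws $i$ uniformly in $\{1,\dots,n\}$ and sets
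\[
x_i^+=\bar x_i,\qquad y_j^+=\bar y_j+\theta_jA_{ji}\delta_i\quad\text{for all }j\text{ with }A_{ji}\ne0 .
\]
The other coordinates are unchanged. Let $R_i(t)$ be the matrix of this map and $\Pi_k(t)=R_{i_k}(t)\cdots R_{i_1}(t)$. By the theorem of Furstenberg and Kesten~\cite{FK60}, $-\frac1k\log\|\Pi_k(e^s)\|$ converges almost surely to
\[
\gamma^{\rm CD}(s)=-\lim_{k\to\infty}\frac1k\,\mathbb E\log\|\Pi_k(e^s)\| .
\]
This almost sure speed is defined by a Lyapunov exponent, for which no closed form is available in general. It nevertheless has the same structure as the speed of PDHG.

\begin{theorem}\label{thm:purecd}
The function $\gamma^{\rm CD}$ belongs to $\PP$. In particular, $\gamma^{\rm CD}_h(s)\le\ell_he^{|s-s'|}\gamma^{\rm CD}(s')$ for all $s,s'$ and $0<h\le1$.
\end{theorem}
\begin{proof}
We first check that the energy estimate of \cite{AFC20} extends to $t\in\HH$. Equip $\mathbb C^{n+m}$ with the norm whose square is $\mathcal E=\|x\|^2+\sum_j|y_j|^2/\theta_j$. Since $y_j$ is updated for exactly $\theta_j$ values of $i$,
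\[
n\,\mathbb E[\mathcal E^+-\mathcal E]=\|\bar x\|^2-\|x\|^2+\|\bar y\|^2-\|y\|^2+2\re(\bar y^*A\delta)+\sum_i|\delta_i|^2\sum_j\theta_jA_{ji}^2 .
\]
We have $\delta=-tQ\bar x-A^\top\bar y$ and $\bar y-y=Ax-S\bar y/t$. As $t$ and $1/t$ have positive real parts,
\begin{align*}
\|\bar x\|^2-\|x\|^2&=2\re(\bar x^*\delta)-\|\delta\|^2\le-2\re(\bar y^*A\bar x)-\|\delta\|^2,\\
\|\bar y\|^2-\|y\|^2&\le2\re(\bar y^*(\bar y-y))\le2\re(\bar y^*Ax).
\end{align*}
The three cross terms cancel, and the step size condition gives $\mathbb E[\mathcal E^+]\le\mathcal E$. Summing over an orthonormal basis, we get $\mathbb E\|\Pi_k(t)\|^2\le n+m$ for the induced operator norm.

The function $v_k(t)=\frac1k\mathbb E\log\|\Pi_k(t)\|$ is a finite average of functions covered by (P1). Jensen's inequality gives $v_k\le\log(n+m)/(2k)$, and submultiplicativity gives $v_{2k}\le v_k$. Hence $v=-\lim_jv_{2^j}$ is nonnegative on $\HH$, and it is superharmonic or identically $+\infty$.

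To exclude the second case, it is enough to show that each $R_i(1)$ is invertible. Suppose that it maps $(x,y)$ to $0$. The coordinates that are not updated are zero. Moreover $\bar x_i=0$, and $\bar y_j=\theta_jA_{ji}x_i$ whenever $A_{ji}\neq0$. Thus $x_i=(A^\top\bar y)_i=x_i\sum_j\theta_jA_{ji}^2$, which forces $x_i=0$ and then $y=0$.

We conclude with Lemma~\ref{lem:trace} and Corollary~\ref{cor:harnack}, since $\gamma^{\rm CD}(s)=v(e^s)$.
\end{proof}

\section{Conclusion}

We have characterized, up to scaling and limits, the speed of PDHG on quadratic problems as a function of the step size ratio. The spectral radius at one step size can be misleading by a factor proportional to the dimension. Once averaged over nearby step sizes, the speed certifies an error bound and a non-asymptotic rate with universal constants. This supports the use of the spectral radius as a tuning criterion. It also shows how to search: local comparisons lose a square in the worst case, whereas a geometric grid loses only a constant factor with respect to the best averaged speed. The guarantee for the grid holds for PURE-CD as well.

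Several questions remain open:
\begin{itemize}
\item We did not treat an additional smooth term handled by a gradient step. Such a step is not stable on the whole half-plane, so a different kernel should be expected.
\item For PURE-CD, we proved the representation formula but neither its converse nor an analogue of Theorem~\ref{thm:eb}.
\item Without restarts, Theorem~\ref{thm:general} bounds the time needed to halve the error by $O((1+\ell_h/\gamma_h)^2)$. We do not know whether this square is necessary.
\end{itemize}

\begin{thebibliography}{BKMS21}

\bibitem[ADH$^+$21]{ADH21}
D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue, and W.~Schudy.
Practical large-scale linear programming using primal-dual hybrid gradient.
\emph{Advances in Neural Information Processing Systems}, 34, 2021.

\bibitem[AFC20]{AFC20}
A.~Alacaoglu, O.~Fercoq, and V.~Cevher.
Random extrapolation for primal-dual coordinate descent.
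\emph{International Conference on Machine Learning}, 2020.

\bibitem[AG01]{AG01}
D.~H. Armitage and S.~J. Gardiner.
\emph{Classical Potential Theory}. Springer, 2001.

\bibitem[AHLL23]{AHLL23}
D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin.
Faster first-order primal-dual methods for linear programming using restarts and sharpness.
\emph{Mathematical Programming}, 201, 2023.

\bibitem[BD85]{BD85}
S.~Boyd and C.~A. Desoer.
Subharmonic functions and performance bounds on linear time-invariant feedback systems.
\emph{IMA Journal of Mathematical Control and Information}, 2, 1985.

\bibitem[BKMS21]{BKMS21}
J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava.
Gaussian regularization of the pseudospectrum and Davies' conjecture.
\emph{Communications on Pure and Applied Mathematics}, 74, 2021.

\bibitem[BPMS26]{BPMS26}
L.~M. Baicev, J.~Park, I.~McInerney, and B.~Stellato.
GPU-accelerated algorithm hedging for linear and quadratic programming.
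arXiv:2611.41845, 2026.

\bibitem[CP11]{CP11}
A.~Chambolle and T.~Pock.
A first-order primal-dual algorithm for convex problems with applications to imaging.
\emph{Journal of Mathematical Imaging and Vision}, 40, 2011.

\bibitem[CS83]{CS83}
W.~Craig and B.~Simon.
Subharmonicity of the Lyaponov index.
\emph{Duke Mathematical Journal}, 50, 1983.

\bibitem[CZ95]{CZ95}
S.~Cox and E.~Zuazua.
The rate at which energy decays in a string damped at one end.
\emph{Indiana University Mathematics Journal}, 44, 1995.

\bibitem[DILY26]{DILY26}
M.~D\'iaz, P.~Izquierdo Lehmann, H.~Lu, and J.~Yang.
Active set identification and rapid convergence for degenerate primal-dual problems.
arXiv:2602.10436, 2026.

\bibitem[Fer22]{Fer22}
O.~Fercoq.
Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient.
arXiv:2206.03041, 2022.

\bibitem[Fer24]{Fer24}
O.~Fercoq.
Monitoring the convergence speed of PDHG to find better primal and dual step sizes.
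arXiv:2403.19202, 2024.

\bibitem[FK60]{FK60}
H.~Furstenberg and H.~Kesten.
Products of random matrices.
\emph{Annals of Mathematical Statistics}, 31, 1960.

\bibitem[Fos24]{Fos24}
R.~M. Foster.
A reactance theorem.
\emph{Bell System Technical Journal}, 3, 1924.

\bibitem[GB17]{GB17}
P.~Giselsson and S.~Boyd.
Linear convergence and metric selection for Douglas--Rachford splitting and ADMM.
\emph{IEEE Transactions on Automatic Control}, 62, 2017.

\bibitem[GLY15]{GLY15}
T.~Goldstein, M.~Li, and X.~Yuan.
Adaptive primal-dual splitting methods for statistical learning and image processing.
\emph{Advances in Neural Information Processing Systems}, 28, 2015.

\bibitem[GTSJ15]{GTSJ15}
E.~Ghadimi, A.~Teixeira, I.~Shames, and M.~Johansson.
Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems.
\emph{IEEE Transactions on Automatic Control}, 60, 2015.

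\bibitem[Her83]{Her83}
M.~R. Herman.
Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2.
\emph{Commentarii Mathematici Helvetici}, 58, 1983.

\bibitem[LFP18]{LFP18}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
Local linear convergence analysis of primal-dual splitting methods.
\emph{Optimization}, 67, 2018.

\bibitem[Lie21]{Lie21}
F.~Lieder.
On the convergence rate of the Halpern-iteration.
\emph{Optimization Letters}, 15, 2021.

\bibitem[LY24]{LY24}
H.~Lu and J.~Yang.
Restarted Halpern PDHG for linear programming.
arXiv:2407.16144, 2024.

\bibitem[PR55]{PR55}
D.~W. Peaceman and H.~H. Rachford.
The numerical solution of parabolic and elliptic differential equations.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 3, 1955.

\bibitem[Ran95]{Ran95}
T.~Ransford.
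\emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem[SLL$^+$24]{SLL24}
J.~Song, W.~Lu, Y.~Lei, Y.~Tang, Z.~Pan, and J.~Duan.
Optimizing ADMM and over-relaxed ADMM parameters for linear quadratic problems.
arXiv:2401.00657, 2024.

\bibitem[TE05]{TE05}
L.~N. Trefethen and M.~Embree.
\emph{Spectra and Pseudospectra}. Princeton University Press, 2005.

\bibitem[Ves68]{Ves68}
E.~Vesentini.
On the subharmonicity of the spectral radius.
\emph{Bollettino dell'Unione Matematica Italiana} (4), 1, 1968.

\bibitem[ZGU26]{ZGU26}
W.~Zhang, W.~Gao, and M.~Udell.
Operator splitting methods with online scaling.
arXiv:2609.10732, 2026.

\end{thebibliography}

\end{document}
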